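# Incorporating Overlapping Grouping Information in a Few Passes: Sharp Worst-Case Limits for Sparse Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathway annotation can guide variable selection through a regression layer in which the penalty of a gene depends on the summed weights of its pathways. The weights are fitted iteratively, by passing information through the loading matrix. We determine how much $t$ such passes can achieve in the normal means model with unit variance. Suppose that at most $k$ nonzero means lie in at most $g$ out of $q$ possibly overlapping pathways, each with at most $m$ genes. For the least favorable loading matrix, the minimax squared error after $t$ passes is
$$(2+o(1))\Big\{k\log\frac{gm}{k}+g\log\frac qg+\frac{k-g}{t+1}\log\frac qg\Big\}.$$
Here $g$ grows first, with $m$, $k/g$ and $q/g$ fixed. Then $m$ and $q/g$ grow, with $t$ fixed or growing slowly. The lower bound covers every estimator in which a coefficient depends only on the data within $t$ steps in the gene network and on a global summary of $o(g)$ bits, even if the loading matrix is known in advance. No link function, hyper-prior or acceleration scheme within this class removes the last term. A modified expectation maximization (EM) algorithm, which is given $k$, meets the bound on every loading matrix. When $k/g$ is large compared with $t^2$, we also obtain the sharp worst-case signal threshold for almost full variable selection.

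**Keywords:** EM algorithm, Local algorithms, Minimax lower bounds, Overlapping groups, Variable selection

## 1 Introduction

Genes associated with a clinical outcome tend to concentrate in a few biological pathways, although most members of those pathways may be irrelevant. Methods that learn group-specific penalties are designed for this situation (van de Wiel and van Wieringen 2024). Rockova and Lesaffre (2014) accommodate overlapping pathways by linking the penalty of the $j$-th gene to a linear predictor $\boldsymbol Z_j'\boldsymbol b$, where $\boldsymbol Z$ is the pathway loading matrix and $\boldsymbol b$ is a vector of weights. They fit the model with two EM algorithms. They observe that the link function affects the speed of convergence, and that in their application the numerical update of $\boldsymbol b$ takes most of the time. We ask how far a better link, prior or optimizer could improve such a procedure.

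Existing statistical theory does not answer this question. For disjoint groups with within-group sparsity, the minimax rate was found by Cai et al. (2022) and conditions for exact selection by Liu et al. (2025). Error bounds for overlapping groups are given by Jain et al. (2016) and Qi and Li (2024). The lower bounds in this literature place no limit on computation. Conversely, the $1/t$ convergence of EM for mixture weights (Csiszár and Tusnády 1984) and lower bounds for entropy-smooth optimization (Aguirre and Ostrovskii 2026) concern an objective value, which need not determine the statistical error. Celentano et al. (2020) do bound the statistical error of all first-order methods after $t$ iterations, for dense Gaussian designs.

In this paper we find the worst-case minimax risk after $t$ passes through $\boldsymbol Z$, including its leading constant. The setting is the normal means model, in the asymptotic regime of Section 2. Ignoring the grouping costs an extra $2(k-g)\log(q/g)$, and we show that $t$ passes remove exactly the fraction $t/(t+1)$ of this cost. The obstacle is overlap. A few relevant genes with many memberships make inactive pathways look enriched, and such genes can be arranged to mask one another.

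The closest work is in distributed computing. Kuhn et al. (2016) proved that $t$ rounds cannot approximate vertex cover within a factor smaller than order $\Delta^{1/(t+1)}/t$ on graphs of maximum degree $\Delta$. See Fleming et al. (2026) for recent locality bounds. We borrow the indistinguishability argument of Kuhn et al., and our layers of high-degree genes are related to the construction of Kapralov et al. (2020). Those bounds concern combinatorial objectives on a graph that is not known in advance. A statistician knows $\boldsymbol Z$, so the difficulty has to be hidden in the coefficients. This resembles the supported model of Balliu et al. (2024), who treat other problems by round elimination. We also need the lower bound to match an estimator that works with noisy data.

Section 2 defines the class of procedures. Section 3 presents the modified EM algorithm and its risk bound. Section 4 constructs the least favorable loading matrix, which yields the minimax risk in Section 5 and the selection threshold in Section 6. Section 7 discusses the scope of the results.

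## 2 Model Formulation

We observe
$$y_j=\beta_j+\varepsilon_j,\qquad \varepsilon_j\overset{\text{ind}}{\sim}\mathrm N(0,1),\qquad j=1,\dots,p,\tag{1}$$
which is linear regression with an orthonormal design and known variance. The $l$-th column of the binary $p\times q$ matrix $\boldsymbol Z$ encodes a pathway $\mathcal Q_l$, and $\boldsymbol Z_j'$ denotes the $j$-th row. Let $\mathcal Z(q,m)$ be the set of such matrices, with any number of rows, for which all $|\mathcal Q_l|\le m$.

For $g\le q$ and $g\le k\le gm$, let $\Theta(\boldsymbol Z)$ consist of the vectors $\boldsymbol\beta$ whose support $S$ has at most $k$ elements and is covered by at most $g$ pathways. We call the genes in $S$ relevant. Two genes are neighbors if they share a pathway, and $\mathcal N_j$ is the set of genes at distance $1,\dots,t$ from $j$ in this network.

**Definition 2.1.** *An estimator is $(t,B)$-local if there is a statistic $W(\boldsymbol y)$ with at most $2^B$ values such that each $\widehat\beta_j$ is a function of $y_j$, $(y_i)_{i\in\mathcal N_j}$ and $W$. These functions and $W$ may depend arbitrarily on $\boldsymbol Z,g,k$ and on a random seed independent of the data.*

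A *pass* is a multiplication by $\boldsymbol Z'$ followed by a multiplication by $\boldsymbol Z$, with arbitrary coordinatewise operations before, between and after. Each pass extends the range of dependence by one step. Computations carried out in parallel, such as runs from several starting values, count once.

In model (1), the E-steps and the ridge or LASSO updates of Rockova and Lesaffre (2014) act gene by gene. Their objective for the weights has the form $\sum_jf_j(b_0+\boldsymbol Z_j'\boldsymbol b)+\sum_l\log\pi(b_l)$, so a gradient step costs one pass. The intercept, variance estimate, step sizes, inner products and stopping decisions are global scalars. Stored in finite precision, they form part of $W$. Both algorithms are therefore covered by Definition 2.1, for any link and hyper-prior, when they use $t$ gradient steps in total.

Put $r=k/g$, $N=q/g$, $T=t+1$ and
$$v_t=\log\frac mr+\frac{\log N}{T},\qquad V_t=gv_0+(k-g)v_t=k\log\frac mr+g\log N+\frac{k-g}{T}\log N.\tag{2}$$
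Note that $v_0/T\le v_t\le V_t/k$. The quantity $2V_0=2k\log(qm/k)$ is the classical asymptotic minimax risk for $k$ relevant genes among $qm$, without grouping (Donoho et al. 1992). The limit $V_\infty$ is the double sparse rate, up to constants and a term of order $k$.

Our asymptotic statements take two limits. First $g\to\infty$, with fixed positive integers $r\le m$, $N$ and $t$, and with $B=o(g)$. Then $(m,r,N,t)$ moves along a sequence satisfying
$$m/T\to\infty,\qquad T\log T=o(\log N).\tag{3}$$
For fixed $t\ge1$, condition (3) only says that $m,N\to\infty$. In general it implies $v_0/T\to\infty$ and $\log T=o(v_t)$.

## 3 EM Algorithm with Ordered Subsets

We retain the additive predictor and read $\boldsymbol Z_j'\boldsymbol b$ as the prior odds that gene $j$ is relevant. A relevant coefficient receives the normal-exponential-gamma prior with shape $1/2$ and scale $1$, which is the quasi-Cauchy prior of Johnstone and Silverman (2004). Its Bayes factor against zero is $L_j=L(y_j)$, where
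$$L(y)=\frac{\exp(y^2/2)-1}{y^2}\ \ge\ \frac{\exp(y^2/2)}{2+y^2}.\tag{4}$$
The function $L$ increases in $|y|$, and $\mathsf EL_j=1$ when $\beta_j=0$.

For $\gamma\ge m$, the log marginal likelihood is bounded below, up to a constant, by $\sum_j\log(1+L_j\boldsymbol Z_j'\boldsymbol b)-\gamma\sum_lb_l$. The EM update for this function is multiplicative (Shepp and Vardi 1982). We accumulate such updates over ordered subsets of genes, in the spirit of Hudson and Larkin (1994). Each gene is then thresholded using weights fitted without it, as in the cross-weighting of Ignatiadis and Huber (2021).

### Summary of the Algorithm

Set $w=1+v_0/T$ and $\gamma=mTw$. Assign the genes independently and uniformly to $T$ folds. Perform $T$ parallel runs, one for each cyclic shift of the folds. Within a run, write the folds as $F_0,\dots,F_t$, start from $b_l^{(0)}=k/(q\gamma)$, and repeat the following steps for $i=0,\dots,t-1$.

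**E-step.** Evaluate $e_j^{(i)}=L_j/(1+L_j\boldsymbol Z_j'\boldsymbol b^{(i)})$. Only the values for $j\in F_i$ are needed.

**M-step.** Update
$$b_l^{(i+1)}=b_l^{(i)}\Big(1+\frac1\gamma\sum_{j\in\mathcal Q_l\cap F_i}e_j^{(i)}\Big).\tag{5}$$

For each gene in the held-out fold $F_t$, put $x_j=\boldsymbol Z_j'\boldsymbol b^{(t)}$ and report the LASSO estimate
$$\widehat\beta_j=\operatorname{sign}(y_j)(|y_j|-\lambda_j)_+,\qquad\lambda_j^2=2\log(1+1/x_j).\tag{6}$$
Every gene is held out exactly once, and we write $\widehat e_j=L_j/(1+L_jx_j)$. The estimator is $(t,0)$-local. It uses $k$ but not $g$.

**Theorem 3.1.** *There is a universal constant $C$ such that, for all $t\ge0$, $\boldsymbol Z\in\mathcal Z(q,m)$ and $\boldsymbol\beta\in\Theta(\boldsymbol Z)$, the estimator (6) satisfies*
$$\mathsf E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le2V_t+C\big\{\sqrt{kV_t}+k\log(t+2)\big\}.$$

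*Proof.* We first bound the total weight. Condition on the folds and fix a run. By (5),
$$\gamma\|\boldsymbol b^{(i+1)}\|_1=\gamma\|\boldsymbol b^{(i)}\|_1+\sum_{j\in F_i}e_j^{(i)}\boldsymbol Z_j'\boldsymbol b^{(i)}.$$
A relevant gene contributes at most $1$. An irrelevant gene contributes at most $L_j\boldsymbol Z_j'\boldsymbol b^{(i)}$, where $L_j$ has mean one and is independent of $\boldsymbol b^{(i)}$. Since $\sum_j\boldsymbol Z_j'\boldsymbol b\le m\|\boldsymbol b\|_1$ and $m/\gamma\le1/T$,
$$\gamma\,\mathsf E\|\boldsymbol b^{(i+1)}\|_1\le(1+1/T)\,\gamma\,\mathsf E\|\boldsymbol b^{(i)}\|_1+|S\cap F_i|.$$
The initial value is $k$, so $\gamma\,\mathsf E\|\boldsymbol b^{(t)}\|_1\le6k$. Summing over the runs gives
$$\sum_j\mathsf Ex_j\le6kTm/\gamma=6k/w.\tag{7}$$

Next we show that the relevant genes receive enough weight. Partition $S$ into at most $g$ nonempty sets $S_l\subset\mathcal Q_l$ of sizes $k_l$. Fix $l$. Condition on $\boldsymbol y$, on the folds of the genes outside $S_l$, and on the counts $n_i=|S_l\cap F_i|$. Let $J$ be the number of nonzero counts. In a run with $n_t\ge1$, let $\bar c$ be the conditional expectation of the average of $\log\widehat e_j$ over $S_l\cap F_t$.

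Take $i<t$ with $n_i\ge1$. Given $F_0,\dots,F_{i-1}$, the vector $\boldsymbol b^{(i)}$ is fixed, while $S_l\cap F_i$ and $S_l\cap F_t$ are uniform samples from the remaining genes of $S_l$. The averages of $\log e_j^{(i)}$ over these two sets thus have the same expectation. The weights increase, so $\widehat e_j\le e_j^{(i)}$ for $j\in F_t$. Jensen's inequality and (5) give
$$\bar c\le\log(\gamma/n_i)+\mathsf E\log\big(b_l^{(i+1)}/b_l^{(i)}\big).$$
Also $\bar c\le-\mathsf E\log b_l^{(t)}$, because $\widehat e_j\le1/x_j\le1/b_l^{(t)}$.

Add these $J$ inequalities. The omitted increments of $\log b_l$ are nonnegative, and $1/b_l^{(0)}=N\gamma/r$. Hence
$$J\bar c\le J\log(\gamma/r)+\log N+\sum_{i<t:\,n_i\ge1}\log(r/n_i).$$
Using $\log(r/n_i)\le2\log T+r/(T^2n_i)$, we obtain
$$\bar c\le\log\frac{\gamma T^2}{r}+\frac{\log N}{J}+\frac{2r}{T^2}\sum_{i=0}^t\frac1{n_i+1}.$$
The right side is the same for every run. Multiplying by $n_t$ and summing over runs therefore multiplies it by $k_l$. The counts are multinomial, so $\mathsf E(n_i+1)^{-1}\le T/k_l$, and the Cauchy-Schwarz inequality gives
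$$\mathsf E\frac{k_l}{J}\le\frac1{k_l}\mathsf E\sum_in_i^2=1+\frac{k_l-1}{T}.$$
Summing over $l$ yields
$$\sum_{j\in S}\mathsf E\log\widehat e_j\le kH,\qquad H=V_t/k+3\log T+\log w+2.\tag{8}$$
Together, (7) and (8) imply (proof in Appendix A)
$$\mathsf E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le2kH+C'k(1+\sqrt H)\tag{9}$$
for a universal $C'$. The theorem follows because $\log w\le\log(1+V_t/k)\le\sqrt{V_t/k}$. ∎

**Remark 3.1.** *If $v_0\to\infty$, letting $t\to\infty$ with $\log t=o(v_0)$ gives risk at most $2V_\infty+o(V_0)$ on every loading matrix. For disjoint pathways this estimator is $(1,0)$-local, because the components of the network have diameter at most one. The additional term in the lower bound below is therefore caused by overlap.*

## 4 A Least Favorable Loading Matrix

We construct a prior under which most relevant genes have small odds of being relevant, even given the true status of all other genes within distance $t$.

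**Theorem 4.1.** *Let $t,K\ge1$, $m\ge2$, $1\le s\le m$ and $\rho\ge(K+1)t$ be integers. Put $\kappa=K/(K+1)$ and $\alpha=K^2ts/(m\rho)$. There exist a fixed loading matrix $\boldsymbol Z_0$ with pathways of size $m$, a positive integer $g_0$ and a random set $S$ of genes with the following properties.*

*(a) The matrix has at most $\rho^{t+1}g_0/2$ pathways. The set $S$ always has at most $sg_0$ elements and is covered by at most $g_0$ pathways.*

*(b) We have*
$$\sum_j\sum_{\mathcal A\subset\mathcal N_j}\min\big\{\mathsf P(j\in S,\,S\cap\mathcal N_j=\mathcal A),\ \alpha\,\mathsf P(j\notin S,\,S\cap\mathcal N_j=\mathcal A)\big\}\ge\kappa^3sg_0.\tag{10}$$

The construction uses $t$ layers of hubs, by which we mean relevant genes in many enriched pathways. The first layer makes inactive pathways resemble active ones. Looking one step further would expose these hubs, so a second layer masks the first, and so on. The proof occupies the next three subsections.

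### 4.1 Gene Profiles

Define $\theta$ by $\theta/(1+\theta)=\kappa s/m$, so that $\theta\le Ks/m$. Put $D_0=0$, and let $D_i=\rho^{i-1}$ and $d_i=D_i-D_{i-1}$ for $1\le i\le t+1$. Every gene has $\Delta=D_{t+1}=\rho^t$ numbered *slots*, one for each pathway it will join.

A gene has a type in $\{\varnothing,0,1,\dots,t\}$ and is relevant unless its type is $\varnothing$. Types $1,\dots,t$ are the hubs. The type probabilities are proportional to $1,a_0,\dots,a_t$, where
$$a_0=\frac{Kt\theta}{\rho},\qquad a_i=(\theta-A_i)\frac{d_i}{D_{i+1}},\qquad A_i=a_0+\sum_{1\le h\le i-2}a_h\qquad(1\le i\le t).$$
Since $d_i/D_{i+1}\le1/\rho$, induction gives $0\le a_i\le\theta/\rho$ for $i\ge1$. Consequently
$$a:=\sum_{i=0}^ta_i\le(K+1)t\theta/\rho\le\theta,\qquad a_0\le\alpha.$$

Each slot receives a *label*, consisting of a level and possibly a star. Set
$$\varphi_1=(a_0+a_1)/\theta,\qquad\varphi_i=1/D_{i+1}\quad(2\le i\le t),\qquad\varphi_{t+1}=0.$$
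Rank the slots of a gene by a uniform random permutation and label them as follows.

- Type $\varnothing$ follows the *default rule*. A slot with rank in $(D_{i-1},D_i]$ has level $i$ and is starred independently with probability $\varphi_i$.
- Type $i\in\{0,\dots,t\}$ follows the default rule for ranks above $D_{i+1}$. Its other slots have level $\max(i,1)$, and among them exactly the slot of rank one is starred.

The type and labels form the *profile* of the gene. Its law $\nu$ has rational probabilities and is invariant under permutations of the slots.

We claim that for every slot $c$ and every label $u$ of positive probability and level at most $t$,
$$\nu(\text{relevant}\mid\text{slot }c\text{ has label }u)=\theta/(1+\theta).\tag{11}$$
To verify this, count expected slots per irrelevant gene. Irrelevant genes supply $d_i$ slots of level $i$, of which $d_i\varphi_i$ are starred. At level $1$, relevant genes supply $a_0+a_1D_2=\theta d_1$ slots, of which $a_0+a_1=\theta d_1\varphi_1$ are starred. At a level $2\le i\le t$, only the relevant types $0,\dots,i-2$ and $i$ contribute. They supply $A_id_i+a_iD_{i+1}=\theta d_i$ slots, of which $A_id_i\varphi_i+a_i=\theta d_i\varphi_i$ are starred. This proves (11).

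The same count shows that the total number of starred slots per irrelevant gene is
$$(1+\theta)\sum_{i=1}^td_i\varphi_i\le(1+\theta)(K+1)t/\rho.\tag{12}$$

### 4.2 The Tree Representation

Draw a root gene from $\nu$. Through each slot $c$, attach $m-1$ children drawn independently from $\nu$, conditioned to have the same label in slot $c$ as their parent. Each child reproduces in the same way through its other slots. Let $P_h(c,u)$ be the law of the relevance indicators in the first $h$ generations below a slot $c$ with label $u$.

**Lemma 4.1.** *The relevance indicators in generations $1,\dots,t$ have the same joint law for a root of type $\varnothing$ and a root of type $0$.*

*Proof.* We show by downward induction on $i=t,\dots,1$ that, for each $c$, the law $P_{t+1-i}(c,u)$ is the same for all labels $u$ of level at most $i$. For $i=t$ this is (11).

Suppose the statement holds for $i+1$, where $0\le i<t$, and consider a gene with type in $\{\varnothing,0,\dots,i\}$. Its slots of rank at most $D_{i+1}$ have level at most $i+1$. By the hypothesis, their labels do not affect the law of the next $t-i$ generations of indicators. Its remaining slots follow the default rule. Given the ranking, this law therefore depends only on the placement of the ranks above $D_{i+1}$, and not on the type. For $i=0$, applying this observation to the root proves the lemma.

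For $i\ge1$, take a child attached through a slot $c$ whose label $u$ has level at most $i$. Its type lies in $\{\varnothing,0,\dots,i\}$, and its slot $c$ has rank at most $D_{i+1}$. Given its type and the rank and label of $c$, the ranks above $D_{i+1}$ are placed uniformly among its other slots. The indicators in the $t-i$ generations below this child thus have a law that depends on neither its type nor $u$. By (11), the law of its own indicator does not depend on $u$ either. The children are independent, which completes the induction. ∎

### 4.3 A Single Finite Loading Matrix

Grouping genes at random according to their labels would reproduce the tree locally, but the resulting matrix could reveal the types. We avoid this by using one matrix that covers all such groupings at once. The device comes from the theory of finite covers and periodic approximation (Leighton 1982; Bowen 2003).

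Take $n$ *sites*, indexed by the integers modulo $n$. Give them profiles in the exact proportions $\nu$, choosing $n$ so that every profile count is divisible by $m$. A *wiring* is a tuple $\sigma=(\sigma_1,\dots,\sigma_\Delta)$ of permutations of the sites such that all cycles of $\sigma_c$ have length $m$ and $\sigma_c$ preserves the label in slot $c$. Let $\Sigma$ be the finite set of wirings.

Consider the direct product of symmetric groups with one factor for each $\sigma\in\Sigma$. Let $\Gamma$ be its subgroup generated by the elements $\pi_c=(\sigma_c)_{\sigma\in\Sigma}$, $c=1,\dots,\Delta$, each of order $m$. The genes of $\boldsymbol Z_0$ are the pairs $(\pi,x)$, where $\pi\in\Gamma$ and $x$ is a site. For each slot $c$, they are partitioned into the pathways
$$\{(\pi_c^h\pi,x):0\le h<m\}.$$
This matrix is deterministic.

Now draw a uniform wiring $\sigma$ and an independent uniform shift $\zeta$ modulo $n$. Give gene $(\pi,x)$ the profile of the site
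$$\Phi(\pi,x)=\pi^{(\sigma)}(x+\zeta),$$
where $\pi^{(\sigma)}$ is the coordinate of $\pi$ indexed by $\sigma$. Let $S$ be the set of relevant genes.

*Proof of Theorem 4.1.* Every site has $|\Gamma|$ preimages, so the gene profiles have the exact proportions $\nu$. Since $\Phi(\pi_c\pi,x)=\sigma_c\Phi(\pi,x)$, all members of a pathway for slot $c$ have the same label in that slot. Every relevant gene has a starred slot, so the starred pathways cover $S$.

Let $p_\varnothing$ be the number of irrelevant genes. By (12), the number of starred pathways is at most
$$g_0=p_\varnothing(1+\theta)(K+1)t/(\rho m),$$
which is an integer for suitably divisible $n$. The definition of $\theta$ gives
$$|S|=ap_\varnothing\le\kappa sg_0,\qquad a_0p_\varnothing=\kappa^2sg_0.$$
The number of pathways is $(1+a)p_\varnothing\rho^t/m\le\rho^{t+1}g_0/\{(K+1)t\}$. This proves (a).

For (b), fix a gene $j$. The site $\Phi(j)$ is uniform and independent of $\sigma$. Every gene in $\mathcal N_j$ is obtained from $j$ by applying at most $t$ factors $\pi_c^h$, with $1\le h<m$ and consecutive slots distinct. Its image under $\Phi$ is obtained from $\Phi(j)$ by applying the corresponding factors $\sigma_c^h$.

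Expose these cycles one at a time. Each new cycle of $\sigma_c$ is completed by sampling without replacement from the sites that have the required label and are not in an exposed cycle of $\sigma_c$. Every label class has size proportional to $n$, while the number of draws is bounded. As $n\to\infty$, the array of profiles therefore converges in total variation to the tree of Section 4.2. Its law does not depend on $j$.

In the tree, a root of type $0$ or $\varnothing$ has probability $a_0/(1+a)$ or $1/(1+a)$, respectively. Lemma 4.1 and $a_0\le\alpha$ show that the analogue of the inner sum in (10), taken over arrays of indicators, is at least $a_0/(1+a)$. The set $S\cap\mathcal N_j$ is a function of this array, and merging outcomes can only increase a sum of minima. There are $(1+a)p_\varnothing$ genes, so the left side of (10) is at least $(1-o(1))a_0p_\varnothing$. This exceeds $\kappa^3sg_0$ for large $n$. ∎

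## 5 The Minimax Risk after $t$ Passes

Define
$$\mathcal R_{t,B}=\sup_{\boldsymbol Z\in\mathcal Z(q,m)}\ \inf_{(t,B)\text{-local }\widehat{\boldsymbol\beta}}\ \sup_{\boldsymbol\beta\in\Theta(\boldsymbol Z)}\mathsf E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2.$$
The estimator is chosen after the loading matrix.

**Theorem 5.1.** *In model (1), let $k=rg$, $q=Ng$ and $B=o(g)$. Along any sequence of positive integers $(m,r,N,t)$ with $r\le m$ that satisfies (3),*
$$\liminf_{g\to\infty}\frac{\mathcal R_{t,B}}{2V_t}\to1\qquad\text{and}\qquad\limsup_{g\to\infty}\frac{\mathcal R_{t,B}}{2V_t}\to1.$$

*Proof.* The upper bound follows from Theorem 3.1. For the lower bound, fix an integer $K\ge2$ and $\eta\in(0,2)$, and put
$$\rho=\lfloor N^{1/T}\rfloor,\qquad s=\min(m,KTr),\qquad\mu^2=(2-\eta)v_t.$$
By (3), Theorem 4.1 eventually applies, and
$$\log(1/\alpha)\ge v_t-\log(2K^3T^2)=(1-o(1))v_t.$$

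We assemble $\boldsymbol Z$ from disjoint blocks with independent priors.

- Take $M=\lfloor(k-g)/(sg_0)\rfloor$ copies of $\boldsymbol Z_0$. In each, set $\beta_j=\mu$ on its random set $S$ and zero elsewhere.
- Take $g-\lceil(k-g)/s\rceil$ blocks of $\lfloor N/2\rfloor$ disjoint pathways of size $m$. In each, one of the $p_1=m\lfloor N/2\rfloor$ genes is chosen uniformly and receives the value $\mu_1=\sqrt{(2-\eta)\log p_1}$.

Since $s\ge r$, each family uses at most $q/2$ pathways. Complete the matrix with pathways of new irrelevant genes. By Theorem 4.1(a), the prior is supported on $\Theta(\boldsymbol Z)$. We may condition on the random seed of the estimator.

Consider first one copy of $\boldsymbol Z_0$ and an estimator that does not use $W$. For any function $d$ of a single observation, a change of measure and pointwise minimization give
$$\mathsf E_\mu(d-\mu)^2+\alpha^{-1}\mathsf E_0d^2\ge\mu^2\psi,\qquad\psi=\mathsf E\frac1{1+\alpha\exp(\mu^2/2+\mu\varepsilon)},\tag{13}$$
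where $\varepsilon\sim\mathrm N(0,1)$. Our choice of $\mu$ ensures $\psi\to1$. Given $S\cap\mathcal N_j$, the observations on $\mathcal N_j$ are independent of $(\beta_j,y_j)$. Apply (13) conditionally on them and sum using (10). The Bayes risk in this copy is then at least $\kappa^3sg_0\mu^2\psi$.

To account for $W$, truncate the estimates in the copies to $[0,\mu]$, which cannot increase the loss. Let $\mathcal D_i$ comprise the coefficients and data of copy $i$, and let $p_0$ be the number of genes in a copy. The loss in copy $i$ is a function of $(\mathcal D_i,W)$ with values in $[0,p_0\mu^2]$. Independence of the copies bounds the mutual informations by $\sum_iI(\mathcal D_i;W)\le B\log2$.

Replace the law of each pair $(\mathcal D_i,W)$ by the product of its marginals. By the Pinsker and Cauchy-Schwarz inequalities, the total risk changes by at most $p_0\mu^2\sqrt{MB}=o(g)$. Under the product law, $W$ is an independent seed and the preceding bound applies. As $g\to\infty$, the copies therefore contribute at least
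$$(k-g)\kappa^3\mu^2\psi-o(g).\tag{14}$$

In a block of the second family, the posterior probability of the true position $j$ is at most $\exp\{\mu_1(y_j-\max_{i\ne j}y_i)\}$. This tends to zero in probability as $p_1\to\infty$, since the maximum is $(1+o_P(1))\sqrt{2\log p_1}$. Even an unrestricted estimator thus has Bayes risk at least $(1-o(1))\mu_1^2\ge(2-\eta-o(1))v_0$ in this block.

Adding the two families gives
$$\liminf_{g\to\infty}\frac{\mathcal R_{t,B}}k\ge(2-\eta-o(1))\kappa^3\Big\{\Big(1-\frac1r\Big)v_t+\Big(\frac1r-\frac1s\Big)v_0\Big\}.$$
The expression in braces equals $V_t/k-v_0/s$, and $v_0/s\le\max(T/m,1/K)\,V_t/k$. Letting $K\to\infty$ and $\eta\to0$ completes the proof. ∎

**Remark 5.1.** *The term due to limited computation can dominate the risk. Suppose $r\ge\log N$ and $m/r$ is bounded. Then $V_t\sim k\log N/(t+1)$ under (3). Theorem 3.1 gives risk $O(k\log\log N)$ after $\lceil\log N/\log\log N\rceil$ passes. Theorem 5.1 shows that $o(\log N/\log\log N)$ passes cannot guarantee this.*

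## 6 Variable Selection

Let $\Theta_\mu(\boldsymbol Z)$ consist of the vectors in $\Theta(\boldsymbol Z)$ whose nonzero entries have absolute value at least $\mu$. The error of a selected set is its number of false discoveries plus false non-discoveries. A selector is local if its indicator vector is.

**Theorem 6.1.** *Take the limits of Theorem 5.1, assume also $r/T^2\to\infty$, and fix $\eta\in(0,2)$.*

*(a) If $\mu^2\ge(2+\eta)v_t$, the support of the estimator (6) has expected error $o(k)$, uniformly over $\boldsymbol Z\in\mathcal Z(q,m)$ and $\boldsymbol\beta\in\Theta_\mu(\boldsymbol Z)$.*

*(b) If $\mu^2\le(2-\eta)v_t$, there is a matrix $\boldsymbol Z\in\mathcal Z(q,m)$ on which every $(t,B)$-local selector has worst-case expected error at least $(1-o(1))k$ over $\Theta_\mu(\boldsymbol Z)$.*

*Proof.* For (b), it suffices to take $\mu^2=(2-\eta)v_t$. Use the prior of Theorem 5.1 with the second family of blocks set to zero. The squared error of $\mu\mathbf 1_{\widehat S}$ is $\mu^2$ times the error of $\widehat S$. Now apply (14), note that $g/k\to0$, and let $K\to\infty$.

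For (a), an irrelevant gene is selected with conditional probability at most $\exp(-\lambda_j^2/2)\le x_j$. By (7), the expected number of false discoveries is at most $6k/w=o(k)$.

Put $z=\exp\{(1+\eta/6)v_t\}$. A relevant gene satisfies $y_j^2/2\ge(1+\eta/3)v_t$ with probability $1-o(1)$. If it satisfies this inequality and is missed, then $\lambda_j^2/2\ge(1+\eta/3)v_t$ as well. By (4) and (6), we then have $1/\widehat e_j=x_j+1/L_j<1/z$ for large $v_t$. Such genes are rare, because (proof in Appendix B)
$$\mathsf E\,\#\{j\in S:\widehat e_j>z\}\le T^2\big(g+k\delta^{T/t}\big),\qquad\delta=Tw\exp(v_t)/z.\tag{15}$$
Condition (3) and $w\le1+v_t$ give $T^2\delta\to0$. Also $T^2g=o(k)$, so the right side is $o(k)$. ∎

## 7 Discussion

The results limit how far the computations of Rockova and Lesaffre (2014) can be improved, and they also support the additive form of their model. In the regime considered, the least favorable overlap forces every $t$-pass procedure to pay $2(k-g)\log(q/g)/(t+1)$ beyond the double sparse terms. Additive pathway weights followed by a LASSO step pay no more, to first order. Our algorithm differs from theirs in its prior, link and update, and we make no claim that their original algorithms attain the bound.

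The lower bound is a worst-case statement. The matrices of Section 4 are extremely large, and each of their genes lies in many pathways. The bound does not constrain a particular database whose network has diameter at most $t$. It also does not cover exact Newton steps, or greedy methods that announce the selected pathways one by one. The upper bound is non-asymptotic and holds for every loading matrix, but it assumes an orthonormal design, a known variance and a known bound $k$. Smaller least favorable matrices, adaptation to $k$ and correlated designs remain open.

## Appendix A: Proof of Equation (9)

The risk $R(\lambda,\beta)$ of soft thresholding satisfies $R(\lambda,\beta)\le R(\lambda,0)+\min(\beta^2,1+\lambda^2)$ (Donoho and Johnstone 1994). With $\phi$ the standard normal density,
$$R(\lambda,0)=2\int_0^\infty u^2\phi(u+\lambda)\,\mathrm du\le\exp(-\lambda^2/2).$$
Given the folds, $\lambda_j$ is independent of $y_j$. Hence (7) gives
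$$\mathsf E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le7k+\sum_{j\in S}\mathsf E\min(\beta_j^2,\lambda_j^2).$$
Put $u_j=\min(|y_j|,\lambda_j)$ and $U=k^{-1}\sum_{j\in S}\mathsf Eu_j^2<\infty$. Since $\min(|\beta_j|,\lambda_j)\le u_j+|\varepsilon_j|$, Minkowski's inequality bounds the last sum by $k(\sqrt U+1)^2$.

By (6), $x_j=(1+x_j)\exp(-\lambda_j^2/2)$. Together with (4) and $L_j\ge L(u_j)$, this gives
$$1/\widehat e_j=x_j+1/L_j\le(3+x_j+u_j^2)\exp(-u_j^2/2).$$
Take logarithms and sum over $S$. Equations (7) and (8) and Jensen's inequality yield
$$U\le2H+2\log(9+U).$$
As $2\log(9+U)\le5+U/2$, we first obtain $U\le4H+10$ and then $U\le2H+2\log(19+4H)$. Substitution into $7k+k(\sqrt U+1)^2$ proves (9).

## Appendix B: Proof of Equation (15)

Use the partition of $S$ from the proof of Theorem 3.1. Fix $l$ and a run, and condition on $\boldsymbol y$ and the folds of the genes outside $S_l$. Define
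$$G_i=\{j\in S_l\cap(F_i\cup\dots\cup F_t):e_j^{(i)}>z\},\qquad X_i=|G_i\cap F_i|,\qquad X_i'=|G_i\cap F_t|.$$
We must bound $\mathsf EX_t$. The weights increase, so $X_t\le X_i'$ for all $i<t$. If $X_t\ge1$, then (5) gives
$$1/z>b_l^{(t)}\ge b_l^{(0)}\prod_{i<t}(X_iz/\gamma).$$
The number $\chi=r\delta^{T/t}$ solves $b_l^{(0)}(\chi z/\gamma)^t=1/z$. Thus $X_t\ge1$ forces $X_i<\chi$ for some $i<t$, and
$$X_t\le\sum_{i<t}X_i'\,\mathrm I(X_i<\chi).$$
Given $F_0,\dots,F_{i-1}$, the set $G_i$ is fixed, and its members are assigned independently and uniformly to the remaining folds. Moving one member from $F_t$ to $F_i$ preserves probability, so
$$\mathsf E\big[X_i'\,\mathrm I(X_i<\chi)\big]=\mathsf E\big[X_i\,\mathrm I(X_i-1<\chi)\big]\le\chi+1.$$
Summing over the $t$ steps, the $T$ runs and the at most $g$ sets $S_l$ proves (15).
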